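\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\epsilon}
\newcommand{\ik}{\varphi}
\newcommand{\hik}{\hat\varphi}
\newcommand{\En}{\mathcal E}
\newcommand{\KL}{\mathcal K_L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\WF}{\mathrm{WF}}

\title{How many pixels does statistical edge detection need\\ in two-dimensional X-ray CT?}
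\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhishek, Katsevich and Webber test for an edge by integrating a CT image over a disk whose radius is $\rho$ data steps. They suspect that computing the image on the customary pixel grid loses information. We determine this loss as $\rho\to\infty$. We work in their local Gaussian model, with nowhere vanishing noise variance and an even interpolation kernel supported in a fixed interval $[-L,L]$, and we allow every test based on point values of the image. The best squared signal-to-noise ratio obtainable from the continuous image is of order $\rho^3$. For a fixed kernel and a fixed square grid, however fine, it is of order $\rho^2$, and it exceeds that of the original statistic only by the asymptotic factor $9\pi^2/64$. If the kernel is optimized, a square grid recovers the performance of the continuous image at the sharp threshold of
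\[
\frac{K}{\pi^2(L-1)^2}\,\frac{\ln\rho}{\sqrt{\ln\ln\rho}}
\]
pixels per squared data step, where $K$ is the Landau--Ramanujan constant. An irregular grid that keeps a positive fraction of this performance must have minimal spacing at most $(\ln\rho)^{-1/2+o(1)}$, the same exponent as for the square grid. For a fixed kernel, no set of $O(\rho^2)$ points keeps a positive fraction.
\end{abstract}

\section{Introduction}

In this paper we bound the power of all tests that look for an edge in the pixel values of a tomographic image, and we find how fine a square grid must be for the pixels to be as good as the continuous image.

Our starting point is the Statistical Microlocal Analysis (SMA) of Abhishek, Katsevich and Webber \cite{SMA}. Suppose noisy Radon data are sampled with step size $\sim\e$ and inverted by filtered backprojection. Near a generic point, and at the scale $\e$, the reconstruction looks like a smoothed step plus a stationary Gaussian random field \cite{AKW,SMA}. The SMA test uses the first moments of the image over a disk of radius $\rho\e$. Its noncentrality parameter is shown in \cite[Section 4.1]{SMA} to be at least $c\rho$, so any edge is detected once the window is large enough. In practice the moments are computed from finitely many values of the image. In \cite[Section 5.5]{SMA} the image grid is therefore required to have a step that is a fraction of $\e$. It is suggested there that the usual step $\gtrsim\e$ loses information, and the benefit of smaller steps is left as a question.

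We answer this question for large windows, within the local model of \cite{SMA}. We assume that the interpolation kernel $\ik$ is even and supported in a fixed interval $[-L,L]$, and that no ray through the point is free of noise. Lengths are measured in units of $\e$. The best power attainable from the image values on a set $X$ is governed by one number $\mu(X,\ik)$, the optimal squared signal-to-noise ratio. For the whole disk of radius $\rho$ it is asymptotic to $\mu_\infty\rho^3$, with a constant $\mu_\infty>0$.

Our first result is that no fixed fraction of $\e$ is small enough. For any fixed kernel and square grid, $\mu$ is asymptotic to an explicit multiple of $\rho^2$. The SMA statistic, evaluated on that grid, already reaches the fraction $64/(9\pi^2)\approx0.72$ of this bound (Theorem~\ref{thm:fixed}). So a substantial improvement cannot come from changing the test alone.

{\it Our main result is a sharp threshold for the pixel density at which a square grid, used with the best kernel, detects edges as well as the continuous image.} Let $K=0.7642\ldots$ be the Landau--Ramanujan constant, and put
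\begin{equation}\label{Dstar}
D_*(\rho):=\frac{K}{\pi^2(L-1)^2}\,\frac{\ln\rho}{\sqrt{\ln\ln\rho}}.
\end{equation}
With $\gamma D_*(\rho)$ pixels per unit area, the best $\mu$ is $\rho^{2+\gamma+o(1)}$ if $0<\gamma\le1$, and it is asymptotic to $\mu_\infty\rho^3$ if $\gamma>1$ (Theorem~\ref{thm:main}). The critical step size is thus $(\ln\rho)^{-1/2+o(1)}$. No irregular grid improves the exponent $1/2$, if its step is understood as the minimal distance between its points (Theorem~\ref{thm:irr}). Finally, for a fixed kernel, any $n$ points give $\mu=o(n^{3/2})$, even if they cluster (Theorem~\ref{thm:any}).

The mechanism is as follows. The cubic law holds because the noise spectrum vanishes at frequency zero. A grid of step $h$ folds the frequencies $2\pi m/h$, $m\in\Z^2$, onto the origin. The kernel acts on the image as the \emph{radial} multiplier $\hik(|\xi|)$, so $\hik$ has to be small at every nonzero length $2\pi|m|/h$. A function of exponential type has too few zeros to vanish at all of them. How small it can be depends on the number of distinct lengths, which for the square grid is a count of sums of two squares.

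We now turn to earlier work. The noise spectrum of CT was derived in \cite{RPC}, and the cubic growth of detectability with size is familiar in CT physics; see \cite{WF} for a recent ideal observer calculation. Hanson \cite{Han} studied the loss of sensitivity caused by aliasing in discrete reconstructions. Closest to our work is that of Kijewski and Judy \cite{KJ}, who showed by calculation and measurement that pixel sampling makes the noise spectrum nonzero at the origin. The dependence of observer efficiency on pixel size and window size is explored numerically in \cite{San}. In approximation theory, Wu \cite{Wu} showed that a compactly supported radial function cannot satisfy the Strang--Fix conditions. Theorem~\ref{thm:fixed} is in essence the statistical consequence of the facts in \cite{KJ,Wu}. To our knowledge, the optimization over all kernels, the threshold \eqref{Dstar}, and the bounds for irregular point sets are new.

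Several of our tools come from elsewhere. Iosevich, Katz and Pedersen \cite{IKP} played the zeros of a radial Fourier transform against the number of distinct distances. The potential used in the appendix was found by solving a constrained equilibrium problem of the kind introduced by Rakhmanov \cite{Rak}. For irregular grids we use Mattila's link between circular averages and distances \cite{Mat}, the Elekes--Sharir reduction of distances to lines in $\R^3$ \cite{ES,GK}, and an incidence theorem of Guth, Solomon and Wang \cite{GSW}.

Section~\ref{sec:setting} describes the model and lists the theorems we quote. Section~\ref{sec:fixed} treats the continuous image and a fixed grid, which shows the main effect in its simplest form. The threshold is established in Section~\ref{sec:square}, and irregular grids are studied in Section~\ref{sec:irr}. Two propositions on entire functions are proved in the appendix.

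\section{Setting of the problem}\label{sec:setting}

In \cite{SMA} the Radon transform of a piecewise smooth $f$ is sampled with steps $\Delta p=\e$ and $\Delta\alpha=\kappa\e$, and the samples carry independent errors of variance $\sigma^2(\alpha,p)\Delta\alpha$. Fix a generic point $\mathbf x_0$, and let $x\in\R^2$ stand for the physical point $\mathbf x_0+\e x$. As $\e\to0$, the reconstruction is described by the model \cite[Theorem 2.6 and (2.11)]{SMA}
\begin{equation}\label{model}
Y(x)=c_0+\Delta f\,f_T(\vec\Theta_0\cdot x)+N^{\rm rec}(x),\qquad f_T(t)=\int_{-\infty}^t\ik(t')\dd t'-\frac12 .
\end{equation}
Here $c_0$ is an unknown constant, $\Delta f$ is the jump at $\mathbf x_0$, and $\vec\Theta_0$ is the unit normal to the edge. The field $N^{\rm rec}$ is centered, stationary and Gaussian, with covariance function
\begin{equation}\label{cov}
C(x)=\Big(\frac{\kappa}{4\pi}\Big)^2\int_0^{2\pi}\sigma_0^2(\vec\alpha)\,(\ik'\star\ik')(\vec\alpha\cdot x)\dd\alpha,\qquad \sigma_0(\vec\alpha):=\sigma(\alpha,\vec\alpha\cdot\mathbf x_0),
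\end{equation}
where $\vec\alpha=(\cos\alpha,\sin\alpha)$ and $\star$ is cross-correlation. All our results, like the power calculations in \cite{SMA}, are statements about \eqref{model}. Thus the limit $\e\to0$ is taken first.

\begin{assumption}[Noise]\label{ass:noise}
The function $\sigma_0^2$ is continuous, even and strictly positive on $S^1$.
\end{assumption}

\begin{assumption}[Kernel]\label{ass:kernel}
A number $L>1$ is fixed, and $\ik$ belongs to the class $\KL$ of real functions such that
\begin{enumerate}
\item $\ik$ is even, $\supp\ik\subset[-L,L]$, and $\ik^{(4)}\in L^\infty(\R)$;
\item $\sum_{k\in\Z}k^j\ik(t-k)\equiv t^j$ for $j=0,1$.
\end{enumerate}
\end{assumption}

Both assumptions are in force throughout. Compared with \cite{SMA}, we have added the strict positivity of $\sigma_0^2$ and the evenness of $\ik$. The kernels we construct are $C^\infty$, so they meet every smoothness requirement of \cite{SMA}.

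We write $B_r$ for the closed disk of radius $r$ about the origin, and $\hat v(\xi)=\int v(x)e^{-i\xi\cdot x}\dd x$. The letter $c$ denotes positive constants that may change from line to line and may depend on $L$, $\kappa$ and $\sigma_0$. They do not depend on the kernel or the grid unless these have been fixed.

For $\ik\in\KL$, the function $\hik$ is even and entire of exponential type at most $L$. Both $\hik(r)$ and $\hik'(r)$ are $O(r^{-4})$ on $\R$. By Poisson summation, Assumption~\ref{ass:kernel}(2) is equivalent to
\begin{equation}\label{SF}
\hik(0)=1,\qquad \hik(2\pi k)=\hik'(2\pi k)=0,\quad k\in\Z\setminus\{0\}.
\end{equation}
Define the radial function $\Phi\in C^1(\R^2)$ by $\hat\Phi(\xi)=\hik(|\xi|)$. Its Radon transform is $\ik$, and Abel inversion shows that $\supp\Phi\subset B_L$. Passing to polar coordinates in the Fourier domain, we can rewrite \eqref{cov} as
\begin{equation}\label{spec}
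C(x)=\frac1{(2\pi)^2}\int_{\R^2}\omega(\xi)\,\hik(|\xi|)^2e^{i\xi\cdot x}\dd\xi,\qquad \omega(\xi):=\frac{\kappa^2}{4\pi}\,\sigma_0^2(\xi/|\xi|)\,|\xi|\asymp|\xi| .
\end{equation}

We use three results from the literature.

\begin{theorem}[Landau, Hooley \cite{Hoo}; see also {\cite[Section 1]{BBF}}]\label{thm:LH}
As $y\to\infty$, uniformly for $y^{3/5}\le\ell\le y$, the interval $(y-\ell,y]$ contains $(K+o(1))\,\ell/\sqrt{\ln y}$ integers that are sums of two squares.
\end{theorem}

Any exponent greater than $7/12$ could replace $3/5$.

\begin{theorem}[{\cite[Theorem 1.3]{GSW}}]\label{thm:GSW}
Let $1\le W\le\delta^{-1}$. Let $\mathbb T$ be a set of $\asymp W^4$ tubes of radius $\delta$ and unit length in $[0,1]^3$, with $O(1)$ of them in any tube of radius $1/W$ and unit length. If $\eta>0$ and $r>\max(\delta^{2-\eta}\#\mathbb T,1)$, then at most $c_\eta\delta^{-\eta}r^{-2}(\#\mathbb T)^{3/2}$ of the $\delta$-balls centered on $\delta\Z^3$ meet $r$ or more tubes.
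\end{theorem}

\begin{theorem}[{\cite[Theorems 8.5.6 and 8.6.1]{Hor}}]\label{thm:WF}
Let $u$ be a distribution, and let $\WF_A$ denote the analytic wavefront set.
\begin{enumerate}
\item If a real analytic function $g$ attains its maximum over $\supp u$ at $z$ and $\nabla g(z)\ne0$, then $(z,\nabla g(z))\in\WF_A(u)$.
\item If $P$ is a differential operator with analytic coefficients, then $\WF_A(u)\subset\operatorname{Char}P\cup\WF_A(Pu)$.
\end{enumerate}
\end{theorem}

\section{Edge detection on a fixed grid}\label{sec:fixed}

\subsection{The best test based on point values}

Let $\nu=\sum_x\nu_x\delta_x$ be a finite real combination of point masses with $\sum\nu_x=0$, and put $v=\Phi*\nu$. By \eqref{model} and \eqref{spec}, the statistic $\sum\nu_xY(x)$ is Gaussian with mean $\Delta f\,H(v)$ and variance $\En(v)$, where
\[
H(v):=\frac12\int v(x)\sgn(\vec\Theta_0\cdot x)\dd x,\qquad \En(v):=\frac1{(2\pi)^2}\int\omega(\xi)|\hat v(\xi)|^2\dd\xi .
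\]
For $X\subset\R^2$ define
\begin{equation}\label{mu}
\mu(X,\ik):=\sup_\nu\frac{H(\Phi*\nu)^2}{\En(\Phi*\nu)},
\end{equation}
the supremum being over all such $\nu\ne0$ supported in $X$.

This number controls nonlinear tests as well. Let $X$ be finite, and consider tests of $\mathsf H_0:\Delta f=0$ that use $Y|_X$ and have level $\alpha$ for every $c_0$. The largest power of such a test against a given edge is
\begin{equation}\label{power}
\Psi\big(|\Delta f|\sqrt{\mu(X,\ik)}-\Psi^{-1}(1-\alpha)\big),
\end{equation}
where $\Psi$ is the standard normal distribution function. Indeed, the covariance matrix of $Y|_X$ is nonsingular by \eqref{spec}. By duality, $\sqrt\mu$ is the Mahalanobis distance from the vector $(f_T(\vec\Theta_0\cdot x))_{x\in X}$ to the constant vectors. The Neyman--Pearson lemma, applied with the nearest constant, gives \eqref{power} as an upper bound. The one-sided test built from the optimal $\nu$ attains it.

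Our upper bounds in Sections~\ref{sec:square} and \ref{ssec:sep} use the following consequence of the Cauchy--Schwarz inequality. If $X\subset B_\rho$, then
\begin{equation}\label{gap}
\|\Phi*\nu\|_{L^2}^2\le\Lambda\,\En(\Phi*\nu)\ \text{ for all $\nu$ on $X$}\quad\Longrightarrow\quad\mu(X,\ik)\le\Lambda(\rho+L)^2 .
\end{equation}

\subsection{The continuous image}

Let $\mu_\infty$ be the supremum of $H(u)^2/\En(u)$ over nonzero smooth $u$ supported in the open unit disk. It is positive and independent of $\ik$. It is finite by the Sobolev inequality
\begin{equation}\label{sob}
\|u\|_{L^4}^2\le c\,\En(u).
\end{equation}
Passing to the odd part of $u$ preserves $H$ and does not increase $\En$, so only odd $u$ matter. For $u_\rho:=u(\cdot/\rho)$ we have $H(u_\rho)=\rho^2H(u)$ and $\En(u_\rho)=\rho\,\En(u)$. Approximating $\Phi*\nu$ by smooth functions, we obtain
\begin{equation}\label{cubic}
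\mu(X,\ik)\le\mu_\infty(\rho+L)^3,\qquad X\subset B_\rho .
\end{equation}

Denote the square grid in the window and its aliasing frequencies by
\[
X_{h,\rho}:=h\Z^2\cap B_\rho,\qquad \xi_m:=2\pi m/h,\quad m\in\Z^2 .
\]

\begin{lemma}\label{lem:lower}
Let $u\ne0$ be smooth, odd and supported in the open unit disk. Let $h\le1\le\rho$, and set
\[
a_0:=\sum_{m\ne0}|\xi_m|^{1/2}|\hik(|\xi_m|)|,\qquad a_1:=\sup_{r\ge0}\,(1+r)^3|\hik'(r)|,\qquad a:=a_0\rho+a_1 .
\]
Then, with a constant $c_u$ independent of $h$, $\rho$ and $\ik$,
\begin{equation}\label{lower}
\mu(X_{h,\rho},\ik)^{1/2}\ge\frac{\rho^2|H(u)|-c_u\rho a}{\rho^{1/2}\En(u)^{1/2}+c_ua}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\nu=h^2\sum_{x\in h\Z^2}u_\rho(x)\delta_x$, which has total mass zero, and let $v=\Phi*\nu$. Poisson summation gives
\[
\hat v(\xi)=\hik(|\xi|)\sum_m\rho^2\hat u(\rho(\xi-\xi_m)).
\]
In the $m$th term write $\xi=\xi_m+\zeta$. By the mean value theorem,
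\[
\big|\hik(|\xi_m+\zeta|)-\hik(|\xi_m|)\big|\le a_1|\zeta|(1+|\zeta|)^3(1+|\xi_m|)^{-3}.
\]
Since $\hik(0)=1$ and $\hat u$ decays rapidly, the triangle inequality yields
\[
\|v-u_\rho\|_{H^{1/2}}\le c_u\Big(a_0\rho+a_1\sum_m(1+|\xi_m|)^{-5/2}\Big)\le c_ua .
\]
Hence $\En(v-u_\rho)^{1/2}\le c_ua$. As $v-u_\rho$ is supported in $B_{\rho+L}$, also $|H(v-u_\rho)|\le c_u\rho a$.
\end{proof}

For a fixed kernel, $a_1<\infty$ and $a_0\to0$ as $h\to0$. So \eqref{cubic} and \eqref{lower} give the benchmark
\begin{equation}\label{bench}
\mu(B_\rho,\ik)\sim\mu_\infty\rho^3,\qquad\rho\to\infty .
\end{equation}

\subsection{A fixed square grid}

The lengths $|\xi+\xi_m|$ become dense at infinity, by the argument of Bambah and Chowla \cite{BC}. Given $\zeta\in\R^2$ and $y\ge1$, choose $m_1\in\Z$ with $0\le y-(m_1+\zeta_1)<1$. Then $b:=(y^2-(m_1+\zeta_1)^2)^{1/2}\le\sqrt{2y}$. Choose $m_2\in\Z$ with $|m_2+\zeta_2-b|\le1$. We get $\big||m+\zeta|^2-y^2\big|\le4\sqrt y$, and after rescaling
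\begin{equation}\label{dense}
\min_m\big||\xi+\xi_m|-r\big|\le c\,h^{-3/2}r^{-1/2},\qquad\xi\in\R^2,\ r\ge2\pi/h .
\end{equation}

The aliased noise spectrum
\[
S_h(\xi):=\sum_{m\in\Z^2}\omega(\xi+\xi_m)\,\hik(|\xi+\xi_m|)^2
\]
is a continuous function on the torus $\Pi=\R^2/(2\pi/h)\Z^2$. It is \emph{strictly positive}. Otherwise $\hik$ would vanish at all nonzero lengths $|\xi+\xi_m|$ for some $\xi$. By \eqref{dense} this is impossible, since Jensen's formula allows only $O(r)$ zeros in $[0,r]$.

\begin{theorem}[Fixed grid]\label{thm:fixed}
Fix $h>0$ and $\ik\in\KL$. Then $S_h(0)>0$ and
\[
\mu(X_{h,\rho},\ik)\sim\frac{\pi}{4S_h(0)}\,\rho^2,\qquad\rho\to\infty .
\]
Let $\mathbf F=h^2\sum_{x\in X_{h,\rho}}xY(x)$ be the statistic \cite[(4.1)]{SMA} evaluated on the grid. Its noncentrality parameter is asymptotic to $\frac{64}{9\pi^2}(\Delta f)^2\mu(X_{h,\rho},\ik)$.
\end{theorem}

\begin{proof}
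For $\nu$ on the grid, $\hat\nu$ is periodic, so $\En(\Phi*\nu)=(2\pi)^{-2}\int_\Pi S_h|\hat\nu|^2$. Let $u$ be odd, bounded, piecewise smooth and supported in $B_1$, and let $\nu_u=h^2\sum_{x\in h\Z^2} u_\rho(x)\delta_x$. The Fourier coefficients of the positive measure $(2\pi\rho)^{-2}|\hat\nu_u|^2\dd\xi$ on $\Pi$ are
\[
(h/\rho)^2\sum_{x\in h\Z^2}u_\rho(x)u_\rho(x+y),\qquad y\in h\Z^2 .
\]
Each tends to $\|u\|_{L^2}^2$, so the measure tends weakly to $\|u\|_{L^2}^2\delta_0$. Also $f_T(t)=\frac12\sgn t$ for $|t|\ge L$. Therefore
\begin{equation}\label{white}
\rho^{-2}\En(\Phi*\nu_u)\to S_h(0)\|u\|_{L^2}^2,\qquad\rho^{-2}H(\Phi*\nu_u)\to H(u).
\end{equation}
For $u=\frac12\sgn(\vec\Theta_0\cdot x)\chi_{B_1}$ we have $H(u)=\|u\|_{L^2}^2=\pi/4$. This gives the lower bound on $\mu$.

Next let $\nu_*=h^2\sum_{x\in X_{h,\rho}}f_T(\vec\Theta_0\cdot x)\delta_x$. As above, $(2\pi\rho)^{-2}|\hat\nu_*|^2\dd\xi\to(\pi/4)\delta_0$. Every $\nu$ on $X_{h,\rho}$ satisfies $H(\Phi*\nu)=(2\pi)^{-2}\int_\Pi\hat\nu\,\overline{\hat\nu_*}$. Since $1/S_h$ is continuous, the Cauchy--Schwarz inequality gives
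\[
\mu(X_{h,\rho},\ik)\le\frac1{(2\pi)^2}\int_\Pi\frac{|\hat\nu_*|^2}{S_h}\sim\frac{\pi\rho^2}{4S_h(0)} .
\]

Finally, apply \eqref{white} to linear functions on $B_1$. The mean of $\mathbf F$ is $\rho^3\Delta f\,(\frac23\vec\Theta_0+o(1))$, and its covariance matrix is $\rho^4(\frac\pi4S_h(0)I_2+o(1))$. The noncentrality parameter is thus asymptotic to $16(\Delta f)^2\rho^2/(9\pi S_h(0))$.
\end{proof}

\begin{remark}
The two asymptotic laws cross at $\rho=\pi/(4\mu_\infty S_h(0))$. This radius can be very large when $\ik$ is smooth and $h$ is small. We make no claim about small windows, such as $\rho=3$ in the experiments of \cite{SMA}.
\end{remark}

\begin{remark}
The loss is caused by point evaluation. Suppose each pixel reports the exact average of $Y$ over its square. Then we may integrate $Y$ against a step function $\tilde u$ with $\|\tilde u-u_\rho\|_{L^2}=O(1)$. For fixed $h$ and $\ik$ this gives $\|\Phi*\tilde u-u_\rho\|_{H^{1/2}}=O(1)$, and the proof of Lemma~\ref{lem:lower} recovers \eqref{bench}.
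\end{remark}

\section{Analysis of fine square grids}\label{sec:square}

We now let $h\to0$ as $\rho\to\infty$, and we allow the kernel to be designed for the grid.

\subsection{Entire functions that are small on a discrete set}

Let $\Gamma\to\infty$ along a sequence. All sets and functions in this subsection may depend on $\Gamma$. Fix $0<p<1$ and put $s=1/\lceil\Gamma^p\rceil$. The intervals $I=(js,(j+1)s]$, $j\in\Z$, are called \emph{cells}. A set $Z\subset\R$ is \emph{mildly separated} if its points are at least $\Gamma^{-b}$ apart for some constant $b$. Let $w\ge0$ be a fixed bounded function with compact support. We say that $Z$ \emph{has density} $w$ if it stays in a fixed bounded set and
\[
\#(Z\cap I)=\Gamma\int_Iw(t)\dd t+o(\Gamma s)\quad\text{uniformly over cells }I .
\]
The following two propositions are proved in the appendix. The threshold is sharp because the same constant $1/2$ appears in the exponents of both.

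\begin{proposition}\label{prop:samp}
Suppose $Z\subset\R$ is mildly separated and, uniformly over all cells,
\begin{equation}\label{many}
\#(Z\cap I)\ge\Gamma\int_I\min(|t|/2,1)\dd t-o(\Gamma s).
\end{equation}
If $F$ is entire of exponential type at most $\Gamma+2$ and bounded on $\R$, then
\[
\sup_\R|F|\le e^{(1/2+o(1))\Gamma}\sup_Z|F| .
\]
\end{proposition}

\begin{proposition}\label{prop:con}
Suppose $Z=-Z\subset[-1,1]\setminus\{0\}$ is mildly separated and has density $\frac12|t|\chi_{[-1,1]}$. Then there are even entire functions $F$ of exponential type at most $\Gamma-1$, real on $\R$, such that
\[
F(0)=1,\qquad F|_Z=0,\qquad\sup_\R|F|\le e^{o(\Gamma)},\qquad\sup_{\R\setminus[-1,1]}|F|\le e^{-(1/2-o(1))\Gamma}.
\]
\end{proposition}

\subsection{Lengths of the aliasing frequencies}

For the rest of this section take $p=1/10$ and
\begin{equation}\label{scales}
\Gamma:=\frac{\pi^2(L-1)^2}{K}\,h^{-2}\sqrt{\ln h^{-2}},\qquad R:=\frac{\Gamma}{L-1},\qquad Q:=\frac{hR}{2\pi}.
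\end{equation}
Then $Q^2=\Gamma\sqrt{\ln h^{-2}}/(4K)$, so that
\[
Q=\Gamma^{1/2+o(1)},\qquad KQ^2/\sqrt{\ln Q^2}\sim\Gamma/4 .
\]
The rescaled lengths $|\xi_m|/R$, $m\neq0$, form the set
\[
Z_+:=\{\sqrt n/Q:\ n\ge1\text{ is a sum of two squares}\}.
\]
In $(0,2\Gamma]$ we have $n\le\Gamma^4$, so there the points of $Z_+$ are at least $\Gamma^{-3}$ apart.

Let $I=(t_0-s,t_0]$ be a cell in $(0,2\Gamma]$. It corresponds to $n\in(y-\ell,y]$, where $y=Q^2t_0^2\le\Gamma^{3+o(1)}$ and $\ell\ge Qs\sqrt y$. Since $Qs=\Gamma^{2/5+o(1)}$, we have $y\to\infty$ and $\ell\ge y^{3/5}$. Theorem~\ref{thm:LH} gives, uniformly,
\begin{equation}\label{count}
\#(Z_+\cap I)=(1+o(1))\,\vartheta\,\Gamma\int_I\frac t2\dd t,\qquad\vartheta:=\Big(\frac{\ln Q}{\ln(Qt_0)}\Big)^{1/2}\in[1/2,2].
\end{equation}
For any $\eta>0$, we have $\vartheta\to1$ uniformly for $\eta\le t_0\le5$. For $t_0\le\eta$, both the count and $\Gamma\int_I(t/2)\dd t$ are $O(\eta\Gamma s)$. For $t_0\ge5$, the count exceeds $\Gamma s$. We have proved the following.

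\begin{lemma}\label{lem:count}
The set $Z_+$ satisfies \eqref{many} for the cells in $(0,2\Gamma]$. The set $(Z_+\cup-Z_+)\cap[-1,1]$ satisfies the hypotheses of Proposition~\ref{prop:con}.
\end{lemma}

\subsection{A bound for all kernels}

\begin{lemma}\label{lem:alias}
As $h\to0$, uniformly over $\ik\in\KL$ and $|\xi|\le\Gamma^{-10}$,
\[
|\hik(|\xi|)|\le e^{(1/2+o(1))\Gamma}\sup_{m\ne0}|\hik(|\xi+\xi_m|)| .
\]
\end{lemma}

\begin{proof}
It suffices to argue along an arbitrary sequence of triples $(h,\ik,\xi)$ with $h\to0$. We will divide out the zeros \eqref{SF}, so we first remove the lengths that are close to them.

Call an integer $1\le n\le4Q^2\Gamma^2$ exceptional if $|\sqrt n/h-k|\le\Gamma^{-10}$ for some integer $k$. Necessarily $1\le k\le\Gamma^3$. For two exceptional integers,
\[
|k_2^2n_1-k_1^2n_2|=|k_2\sqrt{n_1}-k_1\sqrt{n_2}|\,(k_2\sqrt{n_1}+k_1\sqrt{n_2})\le2\Gamma^{-7}\cdot2\Gamma^5<1 .
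\]
Thus $k_2^2n_1=k_1^2n_2$, and all exceptional integers have the same squarefree part. Their square roots are at least $1$ apart. So they account for at most $Qs+1=o(\Gamma s)$ points of $Z_+$ in any cell.

For each remaining point $\sqrt n/Q$ of $Z_+$ that lies in a cell contained in $(0,2\Gamma]$, choose one $m$ with $|m|^2=n$, and put $|\xi+\xi_m|/R$ into a set $Z$. This moves the point by at most $\Gamma^{-10}$. The points stay mildly separated, and each cell count changes by at most $2$.

The other positive cells correspond to lengths $r\ge R\Gamma$. There the right side of \eqref{dense} is $O(\Gamma^{-1/4})$. Each such cell corresponds to an $r$-interval of length $\Gamma s/(L-1)$. In it we can therefore choose at least $\Gamma s$ lengths $r=|\xi+\xi_m|$ with $|\sin(r/2)|\ge1/2$, at distance at least $c$ from each other and from the endpoints. Add the points $r/R$ to $Z$, and then add the negatives of all points chosen.

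The resulting set $Z$ is mildly separated, and it satisfies \eqref{many} by Lemma~\ref{lem:count}. Moreover, $|\sin(Rt/2)|\ge\Gamma^{-10}$ for $t\in Z$. Consider the even function
\[
F(z):=\hik(Rz)\,\frac{\sin^2z}{\sin^2(Rz/2)} .
\]
It is entire by \eqref{SF}. Outside the disks $|Rz-2\pi k|\le1$ we have $|\sin(Rz/2)|\ge ce^{R|\im z|/2}$, and inside them we can use the maximum principle. So $F$ is bounded on $\R$ and has type at most $LR+2-R=\Gamma+2$. Proposition~\ref{prop:samp} now gives
\[
|\hik(|\xi|)|\le R^2|F(|\xi|/R)|\le R^2e^{(1/2+o(1))\Gamma}\,\Gamma^{20}\sup_{m\ne0}|\hik(|\xi+\xi_m|)| .\qedhere
\]
\end{proof}

Let $\nu$ be supported on $h\Z^2$ and $v=\Phi*\nu$. Since $\hat\nu$ is periodic, Lemma~\ref{lem:alias} implies
\[
\int_{|\xi|\le\Gamma^{-10}}|\hat v|^2\le e^{(1+o(1))\Gamma}\sum_{m\ne0}\int_{|\xi-\xi_m|\le\Gamma^{-10}}|\hat v|^2\le e^{(1+o(1))\Gamma}\En(v).
\]
The integral of $|\hat v|^2$ over $|\xi|>\Gamma^{-10}$ is at most $c\Gamma^{10}\En(v)$. By \eqref{gap}, uniformly in $\rho$ and $\ik\in\KL$,
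\begin{equation}\label{upper}
\mu(X_{h,\rho},\ik)\le e^{(1+o(1))\Gamma}(\rho+L)^2,\qquad h\to0 .
\end{equation}

\subsection{An optimal kernel and the threshold}

Let $F$ be the function that Proposition~\ref{prop:con} provides for the set $(Z_+\cup-Z_+)\cap[-1,1]$. Fix a real even $\phi\in C_0^\infty(-1,1)$ with $\int\phi=1$. Define $\ik_h$ by
\begin{equation}\label{kernel}
\hik_h(r):=\Big(\frac{\sin(r/2)}{r/2}\Big)^2F(r/R)\,\hat\phi(r/R).
\end{equation}
By Bernstein's inequality, $\sup_\R|F^{(j)}|\le\Gamma^j\sup_\R|F|$. So \eqref{kernel} is a real even Schwartz function. It has exponential type at most $1+\Gamma/R=L$ and satisfies \eqref{SF}. By the Paley--Wiener theorem, $\ik_h\in\KL\cap C^\infty$. This kernel depends only on $h$ and $L$.

By construction, $\hik_h(|\xi_m|)=0$ for $0<|\xi_m|\le R$, and $|\hik_h(r)|\le e^{-(1/2-o(1))\Gamma}r^{-4}$ for $r>R$. Powers of $R$ and $\Gamma$ are $e^{o(\Gamma)}$, so the quantities in Lemma~\ref{lem:lower} satisfy
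\begin{equation}\label{a01}
a_0\le e^{-(1/2-o(1))\Gamma},\qquad a_1\le e^{o(\Gamma)} .
\end{equation}

\begin{theorem}[Critical pixel density]\label{thm:main}
Let $D_*$ be given by \eqref{Dstar}. Suppose that $\rho\to\infty$ and $h^{-2}/D_*(\rho)\to\gamma\in(0,\infty)$. Then
\[
\sup_{\ik\in\KL}\mu(X_{h,\rho},\ik)=
\begin{cases}
\rho^{2+\gamma+o(1)},&\gamma\le1,\\
(1+o(1))\,\mu_\infty\rho^3,&\gamma>1 .
\end{cases}
\]
In both cases the kernels $\ik_h$ achieve the stated asymptotics.
\end{theorem}

\begin{proof}
We have $\ln h^{-2}\sim\ln\ln\rho$, so \eqref{Dstar} and \eqref{scales} give $\Gamma\sim\gamma\ln\rho$. The upper bounds are \eqref{upper} and \eqref{cubic}.

For the lower bounds, apply Lemma~\ref{lem:lower} to $\ik_h$, with $H(u)\ne0$. By \eqref{a01},
\[
a\le\rho^{1-\gamma/2+o(1)}+\rho^{o(1)}=o(\rho),
\]
so the numerator in \eqref{lower} is asymptotic to $\rho^2|H(u)|$. If $\gamma\le1$, the denominator is at most $\rho^{1-\gamma/2+o(1)}$, and $\mu\ge\rho^{2+\gamma-o(1)}$. If $\gamma>1$, then $a=o(\rho^{1/2})$, and $\liminf\rho^{-3}\mu\ge H(u)^2/\En(u)$. It remains to take the supremum over $u$.
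\end{proof}

\begin{remark}
By \eqref{power}, the weakest jump that a given window detects with a prescribed power is proportional to $\mu^{-1/2}$. It is of order $\rho^{-1}$ on a fixed grid and $\rho^{-3/2}$ for the continuous image. Theorem~\ref{thm:main} gives every exponent in between.
\end{remark}

\section{Analysis of irregular grids}\label{sec:irr}

Aliasing onto the origin is a feature of lattices, so one may hope to avoid the loss with polar, jittered or optimized grids. We show that the loss persists.

\subsection{Grids with a minimal spacing}\label{ssec:sep}

A set is \emph{$h$-separated} if its points are at least $h$ apart. Write $\|\nu\|^2=\sum\nu_x^2$. We will show that if $\nu$ lives on an $h$-separated set, then $\hat\nu$ has mass in most thin annuli of radius somewhat above $h^{-2}$. These annuli take the place of the aliasing frequencies. In this subsection $o(1)$ refers to $h\to0$ and is uniform in the sets and the weights.

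The weights $\nu_x$ are arbitrary, so we first need a weighted form of Theorem~\ref{thm:GSW}. For $q=(q',q'')\in\R^2\times\R^2$ define the tube
\[
T_q:=\{(y,z)\in\R^2\times[-2,2]:\ |y-q'-zq''|\le3h^2\}.
\]

\begin{lemma}\label{lem:tubes}
If $\mathcal Q$ is an $h$-separated subset of a fixed bounded set in $\R^4$, then for all real $b_q$
\[
\Big\|\sum_{q\in\mathcal Q}b_q\chi_{T_q}\Big\|_{L^2}^2\le h^{4-o(1)}\sum_{q\in\mathcal Q}b_q^2 .
\]
\end{lemma}

\begin{proof}
Enlarge $\mathcal Q$ to an $h$-separated set of $\asymp h^{-4}$ points. After a fixed similarity, and after extending the tubes to unit length, Theorem~\ref{thm:GSW} applies with $W\asymp h^{-1}$ and $\delta\asymp h^2$. It shows that for $r\ge c\delta^{-\eta}$ the points lying in $r$ or more tubes have volume at most $c_\eta\delta^{-\eta}r^{-2}$. Summing over dyadic $r\le ch^{-4}$, we get
\begin{equation}\label{unw}
\Big\|\sum_{q\in\mathcal Q}\chi_{T_q}\Big\|_{L^2}^2\le h^{-o(1)}.
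\end{equation}

Let $\mathcal A\subset\mathcal Q$ have $M\ge1$ elements. Take $J=\lceil h^{-4}/M\rceil$ translates of $\mathcal A$ by independent uniform vectors in $[0,1]^4$. A cube of side $h$ receives $O(1)$ points from each translate, and the expected total is $O(1)$. By the Chernoff bound, there is an outcome in which every cube of the grid $h\Z^4$ receives $O(\ln(1/h))$ points. The union of the translates, counted with multiplicity, then splits into $O(\ln(1/h))$ sets that are $h$-separated. So it also obeys \eqref{unw}.

Translating the parameter $q$ acts on the tubes by a volume preserving affine map of $\R^3$. As all terms are nonnegative, $J\|\sum_{\mathcal A}\chi_{T_q}\|_{L^2}^2\le h^{-o(1)}$. This is the lemma for $b=\chi_{\mathcal A}$.

For general $b$, assume $\max|b_q|=1$. The terms with $|b_q|<h^4$ are negligible by \eqref{unw}. Split the others into $O(\ln(1/h))$ dyadic level sets and use the triangle inequality.
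\end{proof}

\begin{lemma}\label{lem:dist}
Fix $d_0>0$. Let $\nu$ have $h$-separated support. Let $m_j$ be the sum of $|\nu_x\nu_y|\,|x-y|^{-1/2}$ over the ordered pairs with $0<|x-y|\le d_0$ and $jh^2\le|x-y|<(j+1)h^2$. Then
\[
\sum_jm_j^2\le h^{-2-o(1)}\|\nu\|^4 .
\]
\end{lemma}

\begin{proof}
Each pair lies in one of the boundedly overlapping disks $k+B_{d_0+1}$, $k\in\Z^2$. By the triangle inequality in $\ell^2$, we may assume that $\nu$ is supported in $B_{d_0+1}$.

Write $p=x-y$ and $p'=x'-y'$. Exchanging $x'$ and $y'$ changes the sign of $p'$. Hence
\begin{equation}\label{quad}
\sum_jm_j^2\le2\sum\frac{|\nu_x\nu_y\nu_{x'}\nu_{y'}|}{(|p||p'|)^{1/2}},
\end{equation}
where the sum is over quadruples with $p,p'\ne0$, $\big||p|-|p'|\big|\le h^2$ and $p\cdot p'\le0$.

Following \cite{ES,GK}, put $q(x,x')=(x+x',(x'-x)^\perp)$. These points are $h$-separated. At height $z$, the axes of $T_{q(x,x')}$ and $T_{q(y,y')}$ differ by
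\[
(p+p')+z(p'-p)^\perp .
\]
For a quadruple in \eqref{quad}, the component of this vector along $p'-p$ has length $\big||p'|^2-|p|^2\big|/|p'-p|\le\sqrt2h^2$. The other component vanishes at some $z_0\in[-1,1]$, because $|p+p'|\le|p'-p|$. So the axes are within $2h^2$ of each other when $|z-z_0|\le h^2/|p'-p|$. Since $|p|\asymp|p'|$, the two tubes share a volume of at least $ch^6(|p||p'|)^{-1/2}$. Therefore
\[
\sum_jm_j^2\le ch^{-6}\Big\|\sum_{x,x'}|\nu_x\nu_{x'}|\,\chi_{T_{q(x,x')}}\Big\|_{L^2}^2,
\]
and Lemma~\ref{lem:tubes} finishes the proof.
\end{proof}

Put $\tau=1/(10L)$ and $\lambda_k=4\tau k$.

\begin{lemma}\label{lem:ann}
Fix $\eta>0$. Let $\nu$ have $h$-separated support and $\|\nu\|=1$. In any interval $J\subset[h^{-2-\eta},\infty)$ of length $h^{-2}$, all but $o(h^{-2})$ of the points $\lambda_k$ satisfy
\begin{equation}\label{good}
\int_{||\xi|-\lambda_k|\le\tau}|\hat\nu(\xi)|^2\dd\xi\ge1 .
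\end{equation}
\end{lemma}

\begin{proof}
Selberg's minorant $\psi(t)=\sin^2(\pi t)/(\pi^2t^2(1-t^2))$ has exponential type $2\pi$ and satisfies $\psi\le\chi_{[-1,1]}$, $\int\psi=1$ and $\psi(t)=O(t^{-4})$. For $\lambda\in J$, the function $\psi((|\xi|-\lambda)/\tau)+\psi((|\xi|+\lambda)/\tau)$ lies below the indicator of the annulus. Therefore
\[
\int_{||\xi|-\lambda|\le\tau}|\hat\nu|^2\ge\sum_{x,y}\nu_x\nu_y\,g_\lambda(|x-y|),\qquad g_\lambda(d):=2\pi\int_\R\psi\Big(\frac{r-\lambda}\tau\Big)J_0(rd)\,|r|\dd r .
\]
For the same reason that $\supp\Phi\subset B_L$, we have $g_\lambda(d)=0$ for $d>d_0:=2\pi/\tau$. Also $g_\lambda(0)=2\pi\tau\lambda+O(1)$.

Let $h\le d\le d_0$. The range $r<\lambda/2$ contributes $O(\lambda^{-2})$ to $g_\lambda(d)$. In the remaining range use $J_0(t)=(2/\pi t)^{1/2}\cos(t-\pi/4)+O(t^{-3/2})$ and $r^{1/2}=\lambda^{1/2}+O(|r-\lambda|\lambda^{-1/2})$. We obtain
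\[
g_\lambda(d)=\lambda^{1/2}d^{-1/2}b(d)\cos(\lambda d-\pi/4)+O(\lambda^{-1/2}d^{-3/2}),\qquad b(d):=2\sqrt{2\pi}\,\tau\hat\psi(\tau d).
\]
For each $x$, the sum of $|x-y|^{-3/2}$ over $y\in\supp\nu$ with $0<|x-y|\le d_0$ is $O(h^{-2})=O(\lambda)$. By Schur's test,
\begin{equation}\label{annlow}
\int_{||\xi|-\lambda|\le\tau}|\hat\nu|^2\ge2\pi\tau\lambda-\lambda^{1/2}\big(c+|\Sigma(\lambda)|\big),
\end{equation}
where
\[
\Sigma(\lambda):=\sum_{0<|x-y|\le d_0}\nu_x\nu_y\,\frac{b(|x-y|)}{|x-y|^{1/2}}\,e^{i\lambda|x-y|}.
\]

Let $J'$ be the $\tau$-neighborhood of $J$. Majorize $\chi_{J'}$ by a multiple of a Fej\'er kernel whose Fourier transform is $O(h^{-2})$ and is supported in $[-h^2,h^2]$. Using the one-dimensional Sobolev inequality, expanding the squares, and applying Lemma~\ref{lem:dist}, we find
\[
\sum_{\lambda_k\in J}|\Sigma(\lambda_k)|^2\le c\int_{J'}\big(|\Sigma|^2+|\Sigma'|^2\big)\le ch^{-2}\sum_jm_j^2\le h^{-4-o(1)} .
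\]
Hence $|\Sigma(\lambda_k)|>\tau\lambda_k^{1/2}$ for at most $h^{-2+\eta-o(1)}$ points $\lambda_k\in J$. For all others, \eqref{annlow} implies \eqref{good} when $h$ is small.
\end{proof}

\begin{theorem}[Separated grids]\label{thm:irr}
For every $\eta>0$ there is $h_0>0$ with the following property. If $h<h_0$, $\rho>0$, $X\subset B_\rho$ is $h$-separated, and $\ik\in\KL$, then
\[
\mu(X,\ik)\le\exp(h^{-2-\eta})\,(\rho+L)^2 .
\]
In particular, if finite sets $X_\rho\subset B_\rho$ and kernels $\ik_\rho\in\KL$ satisfy $\mu(X_\rho,\ik_\rho)\ge c\rho^3$ as $\rho\to\infty$, then the minimal spacing of $X_\rho$ is at most $(\ln\rho)^{-1/2+o(1)}$.
\end{theorem}

\begin{proof}
Consider any sequence of triples $(h,\ik,\nu)$ with $h\to0$, where $\nu$ has $h$-separated support and $\|\nu\|=1$. Let $v=\Phi*\nu$. Set $\Gamma=h^{-2-\eta/2}$ and $R=\Gamma/L$, and choose the exponent in the definition of the cells so that $s\sim h^{\eta/2}$.

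For each $k\ge1$ satisfying \eqref{good}, let $r_k$ minimize $|\hik|$ on $[\lambda_k-\tau,\lambda_k+\tau]$. Then
\begin{equation}\label{rk}
\hik(r_k)^2\le c\,\En(v).
\end{equation}
The set $Z=\{\pm r_k/R\}$ is mildly separated. A cell corresponds to an $r$-interval of length $Rs\sim h^{-2}/L$, which contains $(5/2+o(1))\Gamma s$ of the points $\lambda_k$. By Lemma~\ref{lem:ann} with $\eta/4$ in place of $\eta$, every cell in $\{|t|\ge Lh^{\eta/4}\}$ contains at least $\Gamma s$ points of $Z$. For the other cells, the integral in \eqref{many} is $o(s)$. So \eqref{many} holds.

Apply Proposition~\ref{prop:samp} to $F(z)=\hik(Rz)$. With \eqref{rk}, it gives $\sup_\R|\hik|^2\le e^{2\Gamma}\En(v)$ for small $h$. A Gaussian majorant and Schur's test show that $\int_{|\xi|\le1}|\hat\nu|^2\le ch^{-2}$. Treating $|\xi|\le1$ and $|\xi|>1$ separately, we get
\[
\|v\|_{L^2}^2\le c\,(h^{-2}e^{2\Gamma}+1)\,\En(v)\le\exp(h^{-2-\eta})\,\En(v)
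\]
for small $h$. The first assertion follows from \eqref{gap}. For the second, apply the first with $h^{-2-\eta}=\frac12\ln\rho$.
\end{proof}

By Theorem~\ref{thm:main}, the exponent $1/2$ is attained. We do not know whether irregular grids can improve on \eqref{Dstar} by an unbounded factor.

\subsection{Arbitrary point sets}

We now drop the spacing condition and fix the kernel. The key fact is that a bounded number of translates of $\Phi$ cannot imitate a nonzero constant.

\begin{lemma}\label{lem:local}
Fix $\ik\in\KL$ and $N\in\mathbb N$. There is $C_N$ such that, if $\nu$ has at most $N$ atoms in $B_{5L}$ and $v=\Phi*\nu$, then
\[
\int_{B_{4L}}v^2\le C_N\inf_{a\in\R}\int_{B_{4L}}(v-a)^2 .
\]
\end{lemma}

\begin{proof}
Suppose not. After rescaling, there are $\nu_n$ with at most $N$ atoms, all in $B_{5L}$, such that $\Phi*\nu_n\to1$ in $L^2(B_{4L})$. Along a subsequence, the atoms form clusters converging to distinct points $y_j$.

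Let $l\le L$ be the largest value of $|x|$ on $\supp\Phi$. Choose $r\in(2L,4L)$ with $|y_j|\ne r+l$ for all $j$, and let $\Omega=\{|x|<r\}$. Clusters with $|y_j|>r+l$ eventually do not affect $\Omega$, and we discard them. For the others, the circle $|x-y_j|=l$ meets $\Omega$.

Consider the moments of each cluster of degree less than $N$ in each variable. Let $M_n$ be the maximum of $1$ and their moduli. Along a subsequence, $1/M_n$ and all the moments divided by $M_n$ converge. When pairing a cluster with a test function, we may replace the function by its tensor product polynomial interpolant on an $N\times N$ grid that contains the cluster and shrinks to $y_j$. The coefficients of these interpolants converge, by Newton's formula. Hence $\nu_n/M_n$ converges to a distribution $\sum_jP_j(\partial)\delta_{y_j}$, and
\begin{equation}\label{rel}
\sum_jP_j(\partial)\Phi(\cdot-y_j)=\lim1/M_n\quad\text{in }\Omega .
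\end{equation}
Either the right side is $1$, or some limiting moment has modulus $1$. So some $P_j$, say $P_1$, is nonzero.

Choose $z\in\Omega$ with $|z-y_1|=l$ such that $\zeta=z-y_1$ is noncharacteristic for $P_1$, and $z$ is on no line joining $y_1$ to another $y_j$. This excludes only finitely many points of an arc. By both parts of Theorem~\ref{thm:WF}, $(z,\zeta)$ is in the analytic wavefront set of the first term of \eqref{rel}. For $j\ne1$, the function $\Phi(\cdot-y_j)$ is annihilated by the vector field $(x-y_j)^\perp\cdot\nabla$, which is noncharacteristic at $(z,\zeta)$. So $(z,\zeta)$ is not in the analytic wavefront set of any other term. This contradicts \eqref{rel}.
\end{proof}

\begin{theorem}[Arbitrary point sets]\label{thm:any}
For each fixed $\ik\in\KL$,
\[
\sup_{X\subset\R^2,\ \#X=n}\mu(X,\ik)=o(n^{3/2}),\qquad n\to\infty .
\]
In particular, $\mu(X,\ik)/\mu(B_\rho,\ik)\to0$ if $\#X=O(\rho^2)$ and $\rho\to\infty$.
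\end{theorem}

\begin{proof}
Fix $N$. Let $\nu$ be supported on $X$ and $v=\Phi*\nu$. Call the disk $k+B_{4L}$, $k\in\Z^2$, crowded if $k+B_{5L}$ contains more than $N$ points of $X$. The union $E$ of the crowded disks has area at most $cn/N$. Summing Lemma~\ref{lem:local} over the other disks gives
\[
\int_{\R^2\setminus E}v^2\le cC_N\iint\frac{|v(x)-v(y)|^2}{|x-y|^3}\dd x\dd y\le cC_N\En(v).
\]
The support of $v$ has area at most $cn$. Use the Cauchy--Schwarz inequality outside $E$, and H\"older's inequality with \eqref{sob} on $E$. Then
\[
H(v)^2\le\|v\|_{L^1}^2\le c\big(C_Nn+(n/N)^{3/2}\big)\En(v).
\]
Divide by $n^{3/2}\En(v)$, let $n\to\infty$, and then let $N\to\infty$. The last assertion follows from \eqref{bench}.
\end{proof}

\section{Appendix}

Here we prove Propositions~\ref{prop:samp} and \ref{prop:con}. For a finite set $Z$ write $P_Z(z)=\prod_{t\in Z}(z-t)$.

\begin{lemma}\label{lem:prod}
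If $Z$ is mildly separated and has density $w$ with $\int w>0$, then, locally uniformly in $z\in\mathbb C$,
\[
\frac1\Gamma\ln\frac{|P_Z(z)|}{\dist(z,Z)}\to\int\ln|z-t|\,w(t)\dd t .
\]
At points of $Z$ the quotient is defined by continuity.
\end{lemma}

\begin{proof}
The left side is $\Gamma^{-1}\sum\ln|z-t|$, summed over $Z$ with a point nearest to $z$ left out. The measures $\Gamma^{-1}\sum_{t\in Z}\delta_t$ converge weakly to $w\dd t$. If $|z-t|$ is replaced on both sides by $\max(|z-t|,\eta)$, with $0<\eta<1$, the claim follows from equicontinuity. This replacement changes the right side by $O(\eta)$.

Each cell contains $O(\Gamma s)$ points, and every point in the sum is at least $\Gamma^{-b}/2$ from $z$. Treating the three cells nearest to $z$ separately, we see that the left side changes by at most
\[
cs\ln\Gamma+c\sum_{j\ge1}s\ln^+\frac{\eta}{js}\le o(1)+c\eta .
\]
Now let $\eta\to0$.
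\end{proof}

Both proofs use the continuous function
\[
U(z):=\int_0^1\re\sqrt{b^2-z^2}\dd b,
\]
where the root has nonnegative real part. On the real axis,
\begin{equation}\label{Ureal}
0\le U(x)\le U(0)=1/2,\qquad U(x)=0\ \text{ for }|x|\ge1 .
\end{equation}
If $\im z>0$, the numbers $\sqrt{b^2-z^2}$ and $-iz$ lie in the same quadrant, and their squares differ by $b^2$. By this and symmetry,
\begin{equation}\label{Uinf}
\big|U(z)-|\im z|\big|\le1/|z| .
\end{equation}
The function $\re\sqrt{b^2-z^2}$ is harmonic off the real rays $|t|\ge b$. Across them its normal derivative jumps by $2|t|/\sqrt{t^2-b^2}$. Integrating in $b$, we find that $\frac1{2\pi}\Delta U$ is the measure $w_0(t)\dd t$ on $\R$, where
\[
w_0(t)=\frac{|t|}{\pi}\arcsin\min(1,1/|t|).
\]
Thus $w_0=|t|/2$ on $[-1,1]$. For $|t|>1$ we have $1/\pi<w_0\le1/2$ and $w_0-1/\pi=O(t^{-2})$.

\begin{proof}[Proof of Proposition~\ref{prop:samp}]
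It suffices to show that every sequence has a subsequence along which the bound holds. Normalize $\sup_\R|F|=1$, so that $|F(z)|\le e^{(\Gamma+2)|\im z|}$ by the Phragm\'en--Lindel\"of principle. Pick $x_*\in\R\setminus Z$ with $|F(x_*)|\ge1/2$.

If $|x_*|\to\infty$, translate $F$ and $Z$ so that the multiple of $s$ nearest to $x_*$ moves to the origin. Condition \eqref{many} then still holds on every bounded interval, which is all we use below. So we may assume that $x_*$ is bounded.

Fix a small $\delta\in(0,1/2)$, and put
\[
V(z):=U(z)+\delta\int_2^3\ln|z-t|\dd t,\qquad w:=w_0+\delta\chi_{[2,3]}\le\min(|t|/2,1).
\]
By \eqref{Ureal}, $V\ge-c\delta$ on $\R$ and $V(x_*)\le1/2+c\delta\le3/4$, with $c$ independent of $\delta$. By \eqref{Uinf}, there is $A>3+\sup|x_*|$ such that $V(z)\ge|\im z|+1$ for $|z|\ge A$.

Using \eqref{many}, select cell by cell a subset $Z_1\subset Z$ with density $w\chi_{[-A-2,A+2]}$. In the disk $|z|<A+2$, the function $V-\int_{-A-2}^{A+2}\ln|z-t|\,w(t)\dd t$ is harmonic. Write it as $\re g$ with $g$ holomorphic, and let $G=e^{\Gamma g}P_{Z_1}$. By Lemma~\ref{lem:prod}, uniformly for $|z|\le A+1$,
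\[
|G(z)|=\dist(z,Z_1)\,e^{\Gamma(V(z)+o(1))},
\]
and $|G'(t)|=e^{\Gamma(V(t)+o(1))}$ at the points $t\in Z_1$ in this disk.

Since $\#Z_1=O(\Gamma)$, some circle $|z|=A_1\in[A,A+1]$ has distance at least $\Gamma^{-2}$ from $Z_1$. By the residue theorem,
\[
F(x_*)=\sum_{t\in Z_1,\ |t|<A_1}\frac{G(x_*)F(t)}{G'(t)(x_*-t)}+\frac{G(x_*)}{2\pi i}\oint_{|z|=A_1}\frac{F(z)\dd z}{G(z)(z-x_*)} .
\]
On the circle $|F/G|\le e^{-(1-o(1))\Gamma}$, while $|G(x_*)|\le e^{(3/4+o(1))\Gamma}$. So the last term tends to zero. The sum has $O(\Gamma)$ terms, and it follows that
\[
1/2-o(1)\le e^{(1/2+2c\delta+o(1))\Gamma}\sup_Z|F| .
\]
As $\delta$ is arbitrarily small, the proposition follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:con}]
Let $w_1=w_0-1/\pi$. The function $U(z)-|\im z|-\int\ln|z-t|\,w_1(t)\dd t$ is harmonic in $\mathbb C$ and grows at most logarithmically, so it is constant. At $z=iy$ the integral equals $\ln y\int w_1+o(1)$ as $y\to\infty$. Comparing with \eqref{Uinf}, we get
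\[
\int_\R w_1=0,\qquad U(z)-|\im z|=\int_\R\ln|z-t|\,w_1(t)\dd t .
\]
Fix a large integer $A$, and let $U_A(z)=\int_{-A}^A\ln|z-t|\,w_1(t)\dd t$. Since $0<w_1\le ct^{-2}$ for $|t|>A$,
\begin{equation}\label{UA}
U_A(z)\le U(z)-|\im z|+\frac c{A^2},\qquad U_A(0)\ge\frac12-\frac{c\ln A}A,\qquad\int_{-A}^Aw_1<0 .
\end{equation}

Add to $Z$ equally spaced points in each cell of $(1,A]$, together with their negatives, to obtain a symmetric, mildly separated set $Z_1$ with density $w_0\chi_{[-A,A]}$. Let $Z_2$ be the set of zeros of $\cos((\Gamma-1)z)$ in $[-A,A]$. It has density $\pi^{-1}\chi_{[-A,A]}$. By \eqref{UA}, $\#Z_1<\#Z_2$ for large $\Gamma$. The function
\[
F_A(z):=\cos((\Gamma-1)z)\,\frac{P_{Z_1}(z)}{P_{Z_2}(z)}
\]
is even, real on $\R$ and entire of type $\Gamma-1$, and it vanishes on $Z$.

For real $x$ we have $|\cos((\Gamma-1)x)|\le\Gamma\dist(x,Z_2)$. Also $\dist(0,Z_1)\ge\Gamma^{-b}/2$ by symmetry. So Lemma~\ref{lem:prod} gives
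\[
|F_A(x)|\le e^{\Gamma(U_A(x)+o(1))}\ \text{ for }|x|\le2A,\qquad|F_A(0)|\ge e^{\Gamma(U_A(0)-o(1))}.
\]
On the circle $|z|=2A$, the same lemma with \eqref{Uinf} and \eqref{UA} gives $|P_{Z_1}/P_{Z_2}|\le e^{\Gamma(c/A+o(1))}$. This rational function vanishes at infinity, so by the maximum principle the bound holds for all $|z|\ge2A$. Altogether, uniformly on $\R$,
\[
\frac{|F_A(x)|}{|F_A(0)|}\le\exp\Big[\Gamma\Big(U(x)-\frac12+\frac{c\ln A}A+o(1)\Big)\Big].
\]
Let $A\to\infty$ sufficiently slowly with $\Gamma$, and take $F=F_A/F_A(0)$. The required bounds follow from \eqref{Ureal}.
\end{proof}

\end{document}
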